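# Lower Bounds on Zigzagging for Active Set Strategies That May Drop Constraints Early

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An active set method may release a constraint long before it has minimized the objective on the current face. For two broad classes of methods we show that this freedom cannot remove zigzagging, even with a smooth strongly convex objective and simple bounds. We count the iterations at which constraints are dropped before the initial optimality gap is halved.

Methods of the first class are deterministic and use exact linesearches and derivatives at the iterates. They drop one wrong-signed constraint at a time, never just after an addition. They take Newton directions, or gradient-related directions restarted with steepest descent at each change of active set. Each such method drops $\kappa^{1-o(1)}$ times on some problem with condition number at most $\kappa$ and only $O(\log^4\kappa)$ variables. The exponent 1 is best possible.

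The second class allows any dropping rule and any steps that give a fixed sufficient decrease, have bounded length, and use information only within a bounded distance of the iterates. With $m$ bounds, the worst case is at least $2^m-1$ for deterministic methods and $2^{\Omega(\sqrt m)}$ in expectation for randomized ones. Rules with a small problem-dependent tolerance attain $2^m-1$ and $2^{O(\sqrt m)}$.

## 1. Introduction

The designer of an active set method has to decide when to give up a constraint. Waiting for a subspace minimum wastes steps on faces that do not contain the solution. Dropping at every opportunity invites zigzagging, and Wolfe [18] showed that the iterates can then converge to a point that is not optimal.

Compromises have been proposed by Rosen [17], Zoutendijk [19] and Fletcher [7], and the experiments of Lenard [12] favor the less patient ones. Du and Zhang [6] proved convergence of Rosen's method. Byrd and Shultz [2] found that, on nondegenerate problems, global convergence needs little more than a ban on dropping immediately after an addition. Under strict complementarity and second order conditions their active set is eventually constant. These results do not bound the number of changes that come first. We ask how small the best rule can make that number.

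Most lower bounds in this area concern one rule at a time. For convex quadratic minimization there are exponential examples by De Loera, Haddock and Rademacher [3] and by Disser and Mosis [5]. Particular randomized rules are treated in [8,13]. Disser and Mosis [4] and Bach, Disser, Huiberts and Mosis [1] have bounds for all pivot rules, but their problems are nonconvex.

The closest precedent is the work of Gärtner [9] on an abstract model in which an oracle supplies an improved subset of an $m$-element set. He proved that deterministic algorithms need $2^m-1$ calls. He also gave a randomized algorithm with $2^{O(\sqrt m)}$ calls, related to those of Kalai [11] and of Matoušek, Sharir and Welzl [14]. A descent method that drops early has powers that this model does not describe. It can intervene in the middle of a subproblem, read gradients, and steer away from the constraints it is approaching. Our purpose is to prove lower bounds in spite of these powers.

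In Section 2 we treat the deterministic rules that obey the ban of Byrd and Shultz, with Newton or restarted directions and exact linesearches. We determine the optimal amount of zigzagging in terms of the condition number, up to polylogarithmic factors, in polylogarithmic dimension. In Section 3 we allow any rule, randomized or not, with any local gradient-related steps of bounded length, and we give bounds in terms of the number of constraints. In Section 4 we show that those bounds are attained and relate the results to known rules.

## 2. Rules That Never Drop Just After an Addition

We consider the problem

$$\min\{f(x): x\in R^n,\ x_i\ge0\ \text{ for } i\in I\},\qquad I=\{1,\dots,m\}.$$

Every objective is $C^\infty$, and the eigenvalues of its Hessian lie in an interval $[\mu,\kappa\mu]$ with $\mu>0$. We then say that its condition number is at most $\kappa$. The multiplier estimate for bound $i$ is $\partial_if$.

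**Algorithm 1.**

0) Set $x^1=0$, $W=I$ and $k=1$.

1) Remove from $W$ the bounds, if any, that the dropping rule selects. Call the variables outside $W$ *free*. Let $r^k$ be $\nabla f(x^k)$ with its components in $W$ set to zero.

2) Choose $d^k$ vanishing on $W$, and $\alpha_k\ge0$, such that $x^{k+1}=x^k+\alpha_kd^k$ is feasible.

3) Add to $W$ every bound hit by the step. Increase $k$ and go to 1).

Let $D(f)$ be the number of iterations at which a bound is dropped before $f(x^k)-f^*\le\frac12(f(x^1)-f^*)$ first holds. If it never holds, put $D(f)=\infty$.

**Assumptions** (for this section):

1. The method is deterministic. Its drops and directions depend on $f$ only through values and derivatives, of any order, at the iterates so far.

2. At most one bound is dropped per iteration, and its multiplier estimate is negative. None is dropped if the previous step added a bound.

3. Either $d^k$ is always the Newton direction in the free variables, or the following holds for a fixed $\sigma\in(0,1]$. If $W$ differs from the set used in the previous step, $d^k$ is a positive multiple of $-r^k$. Otherwise $d^k$ is any vector with $-(r^k)^Td^k\ge\sigma\|r^k\|\|d^k\|$ that is zero exactly when $r^k$ is.

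4. The linesearch minimizes $f$ exactly on the feasible part of the ray.

Apart from assumption 2, the rule may drop as early or as late as it likes.

We shall answer the method's requests as they arise and fit a function to the answers afterwards. This is the resisting oracle of Nemirovski and Yudin [15], with a local smoothing in the manner of [10].

Let $L$ be a large integer and put

$$m=n=4L^4,\qquad \theta=m^{-2}\le\sigma/8,\qquad \mu=\frac{\theta^5}{4m2^L}.$$

We build the distinct iterates $p^1=0,p^2,\dots$ together with values $f_k$, where $f_1=0$, and gradients $g^k$. We always report the Hessian as $\mu$ times the identity and the higher derivatives as zero. The Newton direction is therefore a steepest descent direction.

The steps are grouped into episodes $e=1,\dots,2^L-1$. Episode $e$ has *level* $\ell$ if $2^{\ell-1}$ is the largest power of 2 dividing $e$. Between two episodes of equal level there is one of higher level. A point belongs to the episode of the step that leaves it, and the last point is treated as the start of a further episode.

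Let $A_k$ be the set of variables that have not yet been free in the episode of $p^k$ when $p^k$ is reached. We report

$$g^k=h^k-\sum_{i\in A_k}e_i,$$

where $h^k=0$ except at two points of each episode.

Call $p^k$ a *halt* if $h^k=0$. The method cannot leave a halt until it drops some $i\in A_k$, and it then moves along $e_i$. (If it never drops, we make the remaining choices for it.) To *lift* this variable to $w$ is to end the step at $x_i=w$ and lower the value by $w/(8m)$. Such a step has *weight* $w$.

Variables also receive marks, each with a level. An episode of level $\ell$ proceeds as follows.

(a) Lift variables to 1 until $3L^3\ell$ variables are free. Let $a$ be the first variable lifted. Choose a set $X$ of at most $2L^2$ free variables that meets $A_k$ for every point $p^k$ in every earlier episode of lower level.

(b) Lift the next variable $c$ to $\theta$, and the next variable $j$ to 1. At the resulting point $P$ report $h=\theta e_c-\theta^2e_a$.

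(c) Continue the step from $P$ until $x_c=0$, and call its endpoint $Q$. This step has weight 1 and lowers the value by $\theta^3$.

(d) Erase all marks of level below $\ell$. Give marks of level $\ell$ to $a$, $j$ and the members of $X$. Define $R$ by $R_i=2^t$ if $t$ is the highest level of a mark on $i$, and $R_i=0$ if $i$ is unmarked. At $Q$ report

$$h=\tfrac12\theta^2e_c-\theta^42^{-\ell}(R-Q).$$

Since $c$ was just added, nothing can be dropped, and the direction is a multiple of $R-Q$. End the step at $R$, which is a halt. This step has weight $2^\ell$ and lowers the value by $\theta^52^\ell$.

(e) Lift the next variable to $2^\ell$ and give it a mark of level $\ell$.

We check that these instructions can be carried out. At the start of an episode the free variables are the marked ones, and there are at most $L(2L^2+3)<3L^3$ of them. The sets $A_k$ decrease within an episode of level $\ell$, and their complements have at most $3L^3\ell+3<m$ elements.

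Hence a random free variable in (a) belongs to the last set $A_k$ of a given lower-level episode with probability at least $1/(2L)$. With $2L^2$ independent samples, the probability of missing one of these sets is at most $2^Le^{-L}<1$. So $X$ exists.

Finally consider (c). If nothing is dropped at $P$, assumption 3 gives $-d_c\ge\sigma\|d\|/2$. The step then has length at most $2\theta/\sigma\le1/4$ and hits no other bound. If $j'$ is dropped, then $Q-P=e_{j'}-h$. In either case

$$-g(P)^T(Q-P)\ge\sigma\theta^2. \tag{2.1}$$

**Lemma 1** For $k\ne l$ let $H$ be the largest weight of a step between $p^k$ and $p^l$. Then

$$\|p^l-p^k\|_\infty\le2H,\qquad |f_l-f_k|\le H/4,$$

$$E(p^k,p^l):=f_l-f_k-(g^k)^T(p^l-p^k)\ge\theta^5H.$$

Proof. If $H=\theta$ there is a single step. If $H=1$ the points lie in one episode, at most $m$ steps apart. The first two bounds are clear in these cases.

Let $H=2^\ell$. A variable with a mark of level above $\ell$ stays within $1/4$ of a fixed value, and all other variables stay in $[0,H+1/4]$. This gives the first bound. The steps lie in at most $2^\ell$ episodes, so those of weight at most 1 have total weight at most $mH$. For $t\le\ell$ at most $2\cdot2^{\ell-t}$ steps have weight $2^t$. The total weight is thus at most $(m+2L)H\le2mH$. No step lowers the value by more than $1/(8m)$ times its weight, and the second bound follows.

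For the third bound write

$$E=f_l-f_k+\sum_{i\in A_k}p^l_i-(h^k)^T(p^l-p^k).$$

The last term is at most $4\theta H$ in absolute value, because $\|h^k\|_1\le2\theta$.

Suppose that $k<l$ and a lift lies between the points. We claim that $p^l_i\ge H/2$ for some $i\in A_k$, which gives $E\ge H/4-4\theta H$. If $H\le1$, take a variable lifted to $H$ between the points. Otherwise the steps of weight $H$ belong to a unique episode $e$, and its marks have not been erased at $p^l$. There are three cases.

- If $p^k$ lies in an earlier episode, that episode has lower level. Take $i\in X\cap A_k$.
- If $p^k$ lies in $e$ and step (e) of $e$ is between the points, take the variable lifted in (e).
- Otherwise $p^l=R$ and $p^k$ precedes $P$. Take $i=j$.

Suppose next that $l<k$. If $p^k$ is a halt, then $E\ge f_l-f_k\ge\theta^5H$. If $p^k$ is not a halt and a lift lies between the points, then some such lift has weight $H$. In that case $E\ge H/(8m)-4\theta H$.

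Four pairs within an episode remain. By (2.1), $E(P,Q)\ge\sigma\theta^2-\theta^3$. Since $R_a=2^\ell$, $R_c=0$ and $Q_a\le5/4$,

$$E(P,R)\ge(\theta^2-\theta^5)2^\ell-\theta^3,\qquad E(Q,R)\ge(\theta^4/8-\theta^5)2^\ell.$$

Lastly,

$$|g(Q)^T(Q-P)+\theta^3/2|\le m\theta^4=\theta^3/m, \tag{2.2}$$

so $E(Q,P)\ge\theta^3/4$. All these bounds are at least $\theta^5H$ for large $L$. ∎

**Theorem 1** Fix $\sigma$ and let $\kappa$ be sufficiently large. For every method satisfying assumptions 1–4 there is an objective with condition number at most $\kappa$, in $n=m=O(\log^4\kappa)$ variables, such that

$$D(f)\ge\kappa/(\log\kappa)^{O(1)}.$$

Proof. Write

$$\max_k\Big\{f_k+(g^k)^T(x-p^k)+\tfrac\mu2\|x-p^k\|^2\Big\}=\tfrac\mu2\|x\|^2+\Phi(x).$$

Then $\Phi$ is a maximum of affine functions whose coefficients are at most 2 in absolute value. By Lemma 1,

$$\tfrac\mu2\|p^l-p^k\|^2\le2\mu mH^2\le\theta^5H/2.$$

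So at $p^l$ the $l$th term exceeds every other by at least $\theta^6/2$. It remains the largest on the cube of half-width $2\varrho$ about $p^l$, where $\varrho=\theta^6/(16m)$.

Convolve $\Phi$ with a product of even smooth probability densities supported in $[-\varrho,\varrho]$, and add $\frac\mu2\|x\|^2$ to obtain $f$. Near each $p^l$ this function equals the $l$th term, so it has all the reported derivatives. The second partial derivatives of the convolution are $O(1/\varrho)$. The condition number is therefore $O(m/(\varrho\mu))=O(m^{25}2^L)$.

At the end of each lift, and of each step (d), the directional derivative is zero. At the end of step (c) it is negative by (2.2), and a bound blocks the way. Thus every step is an exact linesearch, and the method generates the points $p^k$ when applied to $f$, or stops for ever at one of them.

By Lemma 1, $f_k\ge-2^L/4$ for all $k$. Since every $A_k$ is nonempty, every term of the maximum is at most $-(1-3\theta)2^L$ at $x=2^L(1,\dots,1)$. Smoothing adds at most $2m\varrho$, so $f^*\le-\frac342^L$. Hence no $p^k$ halves the gap.

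Each episode contains at least four drops, so $D(f)\ge2^L$. Take the largest $L$ for which the bound on the condition number does not exceed $\kappa$. ∎

The angle condition was used only at $P$. There the Fletcher–Reeves and Polak–Ribière directions both equal $-h+\|h\|^2e_j$, which satisfies it with $\sigma=1/2$. So the theorem also covers these conjugate gradient methods when they are restarted at each change of $W$. By comparison, accelerated gradient projection [16] needs only $O(\sqrt\kappa)$ iterations to halve the gap.

The next theorem shows that the most permissive rule of Byrd and Shultz is already optimal in the exponent.

**Theorem 2** Use steepest descent with exact linesearch. Drop the bound with the most negative multiplier estimate whenever assumption 2 allows a drop. Then $D(f)\le3n\kappa+1$ for every objective with condition number at most $\kappa$.

Proof. Let $x$ be the first iterate, or one reached without adding a bound. Let $g=\nabla f(x)$ and $G=f(x)-f^*>0$. By strong convexity,

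$$G\le\sum_i\max_t\,(-g_it-\tfrac\mu2t^2),$$

where $t$ ranges over the feasible changes of $x_i$. So some $i$ has $g_i^2\ge2\mu G/n$, and also $g_ix_i\ge G/n$ if $i\in I$ and $g_i>0$. If $i\in W$, then $g_i<0$ and we replace $i$ by the bound that is dropped. Thus $i$ is free.

Follow the steps up to and including the first that adds no bound, and put $s=|g_i|/(2\kappa\mu)$. At an iterate within distance $s$ of $x$, the derivative $\partial_if$ has the sign of $g_i$ and at least half its size. If $i$ is still free there, a move of length $t\le s$ lowers $f$ by at least $|g_i|t/4$, and the linesearch goes at least the distance $s$ unless it is blocked.

So either the path attains length $s$, or $g_i>0$ and it attains length $x_i$. In both cases $f$ falls by at least $G/(4n\kappa)$, at the price of at most one drop. After $\lceil4n\kappa\ln2\rceil$ such cycles the gap is halved. ∎

## 3. Arbitrary Rules with Gradient-Related Steps

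We now let the rule drop any bounds at any time, whatever their multipliers. The method may choose its directions and step lengths freely, and it may randomize. We take $n=m+1$, with one unconstrained variable $x_0$. Assumptions 1–4 are replaced by the following, for fixed $\sigma,\Delta>0$.

**Assumptions:**

5. $f(x^k)-f(x^{k+1})\ge\sigma\|r^k\|\,\|x^{k+1}-x^k\|$.

6. $\|x^{k+1}-x^k\|\le\Delta$, and all decisions depend on $f$ only through its restriction to the balls of radius $\Delta$ about the iterates so far.

Assumption 5 follows from the angle condition and the backtracking linesearch of [2]. We first prove lower bounds for a finite game, and then construct objectives on which every such method has to play it.

**Definition** A *scheme* of length $N$ consists of a map $b$ from the subsets of $I$ to $\{0,\dots,N\}$ and families of subsets $\mathcal B_0,\dots,\mathcal B_{N-1}$, with these properties.

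- The map $b$ is nondecreasing under inclusion, and $b(S)=N$ exactly when $S=I$.
- Every $C\in\mathcal B_s$ has $b(C)\ge s$.
- Every $S$ with $b(S)=s<N$ contains a member of $\mathcal B_s$.

A player who does not know the scheme holds a set $M$, initially empty. In round $s=0,\dots,N-1$ he is shown $\mathcal B_s$. If $M$ contains no member of it he may *pass*, keeping $M$. If he does not pass, he *plays*: he replaces $M$ by any member of $\mathcal B_s$ and adds elements one at a time until $b(M)>s$. For each of these sets he learns only whether $b(M)>s$. The round is *costly* if he adds at least one element.

By induction $b(M)>s$ at the end of round $s$, whether he passes or plays. The next lemma is Gärtner's adversary argument [9].

**Lemma 2** For every deterministic player there is a scheme of length $2^m-1$ in which every round is costly.

Proof. We list all subsets as $C_0=\emptyset,C_1,\dots$, each after its proper subsets, and set $b(C_s)=s$ and $\mathcal B_s=\{C_s\}$. In round $s$ the player plays $C_s$ and must add some $j$. The set $C_s\cup\{j\}$ has not been listed, so the round ends. Let $C_{s+1}$ be a minimal unlisted subset of it. Then he cannot pass the next round. ∎

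For randomized players we hide a binary counter whose higher digits are opened by rarer sets.

**Lemma 3** Let $L\ge2$ and $m\ge128L^2$. There is a random scheme of length $2^L$ on which every player has at least $(7/4)^L-1$ costly rounds in expectation.

Proof. We may fix the player's random bits. Identify the rounds, in order, with the leaves of a complete binary tree of height $L$. Put

$$A=\binom{L^2}{L},\qquad p_\ell=\frac1{32^\ell A}.$$

Independently for each node of height $\ell\ge1$, declare each $L$-subset of $I$ a *key* of that node with probability $p_\ell$.

For $S\ne I$, let $b(S)$ be the leaf reached from the root by turning right exactly at the nodes of which $S$ contains a key. Let $\mathcal B_s$ consist of the unions of one key for each node at which the path to $s$ turns right. This is a scheme, and the members of $\mathcal B_s$ have at most $L^2$ elements. If $M\ne I$ contains a member of $\mathcal B_s$, then $b(M)>s$ exactly when $M$ contains a key of a node at which the path to $s$ turns left.

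Fix a leaf $t$, and let $V$ be the set of nodes at which its path turns left. Consider the *auxiliary game* in which the keys of the nodes in $V$ are deleted. This leaves $\mathcal B_0,\dots,\mathcal B_t$ unchanged. In that game let $M_s$ be the final set of round $s$ for $s<t$, and let $M_t$ be the member of $\mathcal B_t$ chosen in round $t$. Use the empty set for a round that is passed.

Let $\mathcal E$ be the event that, for each $v\in V$ and each leaf $s\le t$ below $v$, the set $M_s$ contains no true key of $v$. On $\mathcal E$ the true and auxiliary games agree up to the choice of $M_t$.

Suppose that $\mathcal E$ holds and every node has a key. We show that round $t$ is costly. Round 0 is always played. If $t>0$, let $s<t$ be the last round played before $t$. Then $M_s$ contains a key of a node $w$ at which the path to $s$ turns left. So it contains a member of $\mathcal B_{t'}$, where $t'$ is the first leaf in the right half of $w$. This forces $t'\ge t$. If $t'>t$, then $w\in V$, contrary to $\mathcal E$. Hence $t'=t$ and round $t$ is played. Moreover $b(M_t)=t$ by $\mathcal E$, so the round is costly.

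To estimate the probability of $\mathcal E$, put $Y_s=\binom{|M_s|}L$. For $s<t$ let $w(s)$ be the lowest node at which the path to $s$ turns left. It is not in $V$. We prove by induction on its height $\ell$ that

$$\mathbf EY_s\le3/p_\ell. \tag{3.1}$$

Let $U$ be the sum of $Y_{s'}$ over the leaves $s'<s$ below $w(s)$. For $1\le i<\ell$, exactly $2^{\ell-1-i}$ of these have $w(s')$ of height $i$. Hence

$$\mathbf EU\le\frac3{p_\ell}\sum_{j\ge1}2^{j-1}32^{-j}=\frac1{10p_\ell}. \tag{3.2}$$

Before round $s$, the play depends on the keys of $w(s)$ only through the at most $U$ sets of size $L$ contained in these $M_{s'}$. During round $s$, expose the other $L$-sets one by one as they become subsets of $M$. The expected number exposed before the first key of $w(s)$ is at most $1/p_\ell$.

If $|M_s|\le L^2$, then $Y_s\le A$. Otherwise $M_s$ without its last element contains no key of $w(s)$, and it has at least $Y_s/2$ subsets of size $L$. Therefore

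$$\mathbf EY_s\le A+2(\mathbf EU+1/p_\ell)\le3/p_\ell,$$

which proves (3.1).

Now let $v\in V$ have key probability $p_v$. Let $X_v$ count the $L$-sets contained in some $M_s$ with $s\le t$ below $v$. The sum in (3.2) gives

$$\mathbf EX_v\le\frac1{10p_v}+A<\frac{0.14}{p_v}.$$

The auxiliary game is independent of the keys of $V$. Using $1-p_v\ge e^{-2p_v}$ and Jensen's inequality, we obtain

$$\Pr(\mathcal E)=\mathbf E\prod_{v\in V}(1-p_v)^{X_v}\ge e^{-0.28|V|}\ge(3/4)^{|V|}.$$

The sum of the right side over all $t$ is $(7/4)^L$.

Finally, $\binom mL\ge128^LA$, so a given node has no key with probability at most $e^{-4^L}$. Summed over all nodes and rounds, the resulting loss is less than 1. ∎

The remaining difficulty is that assumption 5 lets the method move almost at right angles to the gradient. The next lemma removes this freedom by a scaling of the variables. Write $y=(z,u)$, with $y_0=z$ and $y_i=u_i$ for $i\in I$.

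**Lemma 4** Let $\varphi(y)$ be smooth and strongly convex, and let $\varepsilon>0$. Put $f(x)=\varphi(y)$, where $x_i=\rho^{m+1-i}y_i$. Call an iteration *balanced* if $|\partial_i\varphi|\le\varepsilon$ at its starting point for every free $i\in I$. For all sufficiently large $\rho$, every run satisfying assumptions 5 and 6 has the following properties.

(i) A move of length $\Delta$ in $x$ changes each $y_i$ by at most $\varepsilon$.

(ii) Each time $z$ crosses an interval of length $3\varepsilon$, a balanced iteration starts in that interval.

(iii) Over consecutive iterations in which $i\in I$ is free and $\partial_i\varphi\le-\varepsilon$, the variable $u_i$ cannot fall by $\varepsilon$. If instead $\partial_i\varphi\ge\varepsilon$, it cannot rise by $\varepsilon$.

Proof. Let $\Gamma$ bound $\varphi(0)-\min\varphi$, the $\ell_1$ diameter of the level set $\{\varphi\le\varphi(0)\}$, and $\|\nabla\varphi\|_\infty$ on that set. Put $\lambda=2^{-m-2}\varepsilon$. Choose $0<\theta<\lambda/3$ with $(m+1)\Gamma\theta<\varepsilon\lambda$. Take $\rho\ge1$ so large that $\Delta/\rho\le\theta$ and $\Gamma/(\sigma\rho\theta)\le\theta$. This gives (i), with $\theta$ in place of $\varepsilon$.

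Call an iteration *$i$-quiet* if $|\partial_j\varphi|<\theta$ for all free $j>i$. For such a $j$, assumption 5 gives

$$\varphi(y^k)-\varphi(y^{k+1})\ge\sigma\rho\,|\partial_j\varphi(y^k)|\,|y_i^{k+1}-y_i^k|.$$

So the total movement of $y_i$ in all iterations that are not $i$-quiet is at most $\theta$. Consequently, whenever $y_i$ crosses an interval of length $3\theta$, an $i$-quiet iteration starts in it. The case $i=0$ gives (ii).

Suppose that $u_i$ falls by $\varepsilon$ as in (iii). None of these iterations is $l$-quiet for $l<i$, so each such $y_l$ moves by at most $\theta$. Meanwhile $u_i$ crosses, in order, $2^m+1$ intervals of length $\lambda$ separated by gaps of length $\lambda$.

There are therefore two $i$-quiet iterations with the same set $W$, starting at $y$ and later at $y'$, with $y_i'\le y_i-\lambda$. By convexity,

$$\varphi(y')-\varphi(y)\ge\nabla\varphi(y)^T(y'-y)\ge\varepsilon\lambda-m\Gamma\theta-\theta\Gamma>0.$$

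This contradicts descent. The other case is symmetric. ∎

**Lemma 5** Given $m,N,\sigma,\Delta$, one can assign an objective $f$ to each scheme of length $N$ with the following property. Any method that satisfies assumptions 5 and 6, and has $D(f)<\infty$ almost surely on all these objectives, yields a player with at most $D(f)$ costly rounds on each scheme. The player is deterministic if the method is.

Proof. *The objective.* The variable $z$ serves as a clock. Call the positive multiples of 100 *stations*. Allot consecutive stations to the rounds in order. Round $s$ receives first a *gate* station $z(s,C)$ for each $C\subseteq I$, and then *barrier* stations numbered $0,\dots,m-1$. Let $T$ be the first unused station.

For $S\ne I$ let $z_S$ be barrier station number $|S|$ of round $b(S)$, and put $z_I=\infty$. Then $z_{S'}\ge z_S+100$ whenever $S\subsetneq S'$.

Choose a smooth convex function $\psi$ that vanishes on $(-\infty,0]$ and has $\psi'=1$ on $[1/8,\infty)$. Choose a smooth $\chi$ with values in $[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\beta=1/(8m)$, $\omega=\beta^2/2$ and $K=20T$, and define

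$$G_C(u)=\tfrac12\sum_{i\in C}(u_i-1)^2+\beta\,\psi\Big(\tfrac12+\sum_{i\in C}(u_i-1)+\beta\sum_{i\notin C}u_i\Big),$$

$$F=\tfrac\omega2\sum_{i\in I}(u_i-1)^2+\Lambda\psi(\|u\|^2-9m)+\zeta(u)\sum_s\sum_{C\in\mathcal B_s}\chi(z-z(s,C))\,G_C(u),$$

$$\varphi=q(z)+2\sum_{S\ne I}\psi\Big(z-z_S-K\sum_{i\notin S}u_i\Big)+\eta F,\qquad q(z)=\frac{(z-4T)^2}{8T}.$$

The barrier term for $S$ stops the clock on the face where only $S$ is free. The gate term for $C$ drives all other $u_i$ to their bounds, provided that the variables in $C$ are free.

Here $\zeta$ is a smooth cutoff with values in $[0,1]$ and compact support, equal to 1 for $\|u\|\le6\sqrt m$. Take $\Lambda$ so large that the Hessian of $F$ in $u$ has all eigenvalues at least $\omega$. Neither $\zeta$ nor $\Lambda$ has any effect where $\|u\|\le3\sqrt m$.

The second derivatives of $F$ that involve $z$ are bounded. Hence $q+\eta F$, and with it $\varphi$, is strongly convex for small $\eta>0$. The Hessian of $\varphi$ is bounded. We also require $\eta F\le1/10$ for $\|u\|\le3\sqrt m$.

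Apply Lemma 4 with $\varepsilon<\min\{\eta\omega\beta/2,\ 1/(100Km)\}$ to obtain $f$. There are finitely many schemes, so the same constants serve for all.

We have $\varphi(0)\le2T+1/10$, and the minimum is 0, attained at $(4T,1,\dots,1)$. Also $\varphi\ge9T/8$ for $z\le T$. So the gap is not halved before $z$ passes $T$. We consider the run up to that time.

*The set $M$.* Start with $M=\emptyset$ and update it at each iterate as follows.

(a) If $C\in\mathcal B_s$, $\chi(z-z(s,C))>0$, and $u_i\ge1/4$ for all $i\in C$, set $M=C$. We say that this gate *catches*.

(b) While $z\ge z_M-1$ and some $i\notin M$ has $u_i\ge1/4$, add the least such $i$ to $M$.

We claim that after each update

$$u_i\le1+\beta\ \ (i\in I),\qquad u_i\ge1/8\ \ (i\in M),\qquad z\le z_M+3. \tag{3.3}$$

When (3.3) holds, every barrier term except that of $M$ vanishes on the ball of assumption 6. For $S\not\supseteq M$ this follows from $u_i\ge1/8$, and for $S\supsetneq M$ from $z_S\ge z_M+100$.

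Consider a first violation of (3.3). Where $u_i\ge1+\beta/2$, the barrier terms involving $u_i$ vanish and every $G_C$ is nondecreasing in $u_i$. So $\partial_i\varphi\ge\eta\omega\beta/2$ there, and (iii) excludes a violation of the first inequality.

Suppose the second fails for $i$. Then $i$ has been in $M$ at every iterate since the last one with $u_i\ge1/4$. At the iterates in between, no barrier contributes positively to $\partial_i\varphi$, and neither does a gate with $i\in C$. A gate with $i\notin C$ and $\chi>0$ has not caught, so $u_j<1/4$ for some $j\in C$. The argument of its $\psi$ is then less than $\frac12-\frac34+2m\beta=0$, and it contributes nothing. Thus $\partial_i\varphi\le-\frac34\eta\omega$ while $u_i$ falls by nearly $1/8$. This contradicts (iii).

Suppose the third fails. Initially, and just after each change of $M$, we have $z\le z_M-90$. So, with $M$ fixed, $z$ has crossed $z_M+[\frac14,\frac12]$ and later $z_M+[\frac52,3]$. By (ii) each crossing has a balanced iteration. There any $i\notin M$ has $u_i<1/4$ by (b), so $\partial_i\varphi<-\varepsilon$. Such an $i$ is therefore not free, and $u_i=0$. At both iterations, then,

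$$\varphi=q(z)+2\psi(z-z_M)+\eta F.$$

The sum of the first two terms has slope at least 1 in this range. So $\varphi$ has risen by at least $2-1/10$, which is impossible. This proves (3.3).

It follows that $q(z)\le\varphi\le q(z)+6.1$ at the iterates. Since $q'\le-1/2$, the clock never falls more than 13 below an earlier reading. Once it is 50 beyond a station, it never comes near that station again.

*The effect of a gate.* Consider a balanced iteration with $|z-z(s,C)|\le1$ and $C\in\mathcal B_s$, at which every $i\in C$ is free. All barrier terms vanish there, by (3.3). For $i\in C$,

$$(1+\omega)(u_i-1)+\beta\ge\partial_i\varphi/\eta\ge-\varepsilon/\eta,$$

so $u_i\ge1-2\beta$. The argument of $\psi$ in $G_C$ is then at least $1/4$. For $i\notin C$ this gives $\partial_i\varphi\ge\eta(\beta^2-\omega)>\varepsilon$. We conclude that

$$\text{the gate catches, and the free variables in } I \text{ are exactly those of } C. \tag{3.4}$$

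*The player.* He simulates the method. He opens round $s$ when $z$ first comes within 50 of its first gate station. When $z$ first comes within 50 of its first barrier station, he passes if no gate of the round has caught. Otherwise he plays the current $M$, and then adds elements according to (b).

A pass is legal. Indeed, if $M$ contained some $C\in\mathcal B_s$ and no earlier gate caught, then (3.3), (ii) and (3.4) would make the gate of $C$ catch. Rule (b) acts only while $b(M)=s$. By (3.3), $b(M)>s$ holds before the next round opens or $z$ reaches $T$.

He also has enough information for the simulation. Near an iterate, $\varphi$ depends on the scheme only through $\mathcal B_s$ and the barrier of $M$. That barrier matters only after he has played, and only if $b(M)=s$, in which case he knows $z_M$.

Finally, let round $s$ be costly, and let $C$ be the set played. By (ii) there is a balanced iteration with $|z-z(s,C)|\le1$. If some $i\in C$ is not free there, it is dropped later in the round, because $u_i\ge1/8$ when $C$ is played. Otherwise (3.4) applies, and the element that (b) later adds must be dropped in between. So each costly round contains a dropping iteration, and different rounds contain different iterations. ∎

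**Theorem 3** For all $m,\sigma,\Delta$ there is a finite family of smooth strongly convex objectives in $m+1$ variables with the following properties. Every deterministic method satisfying assumptions 5 and 6 has

$$D(f)\ge2^m-1$$

for some member. If $m\ge512$, every randomized method satisfying them has

$$\mathbf ED(f)\ge(7/4)^{\lfloor\sqrt{m/128}\rfloor}-1$$

for some member.

Proof. Put $L=\lfloor\sqrt{m/128}\rfloor$, and take the objectives of Lemma 5 for all schemes of lengths $2^m-1$ and $2^L$. If $D(f)=\infty$ with positive probability for one of them, there is nothing to prove. Otherwise apply Lemma 2 or Lemma 3 to the player given by Lemma 5. ∎

On the level set of these objectives the gradient is $O(1/\rho)$, and $\rho$ can be as large as we please. So the step bound is automatic for any method that backtracks from a direction with $\|d^k\|\le c\|r^k\|$, for a fixed $c$. The theorem therefore covers the quadratic model implementations of [2] that use local information and keep the reduced model Hessian and its inverse within preassigned bounds.

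## 4. Relation to Other Dropping Rules

We now show that patient rules attain the bounds of Theorem 3. The randomized rule follows Kalai [11] and Gärtner [9]. We arrange it so that it never returns to an earlier iterate and never needs an exact subspace minimum.

**Theorem 4** Let a finite family of objectives with $m$ bounds be given, and let $0<\sigma\le1/2$ and $\Delta>0$. There is a deterministic method satisfying assumptions 5 and 6 with $D(f)\le2^m-1$ on the whole family. There is a randomized one with $\mathbf ED(f)\le2^{O(\sqrt m)}$, where the implied constant is absolute.

Proof. Take steps $-\alpha r^k$, truncated at the first bound, with $\alpha$ small enough for assumptions 5 and 6. Call an iterate *settled* if its reduced gradient has norm at most $\tau^2$. Call $i\in W$ *droppable* there if $\partial_if<-\tau$. We drop only droppable bounds, one at a time. After each drop a settled iterate is reached in finitely many steps.

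Let $v(H)$ be the minimum of $f$ over the feasible points that vanish on $H$. A settled iterate is within $O(\tau^2)$ of the minimizer $\bar x$ of $f$ on the subspace defined by $W$. There are finitely many such points. So, for small $\tau$, the point $\bar x$ is feasible, and the droppable bounds are exactly those with negative multipliers at $\bar x$.

If $H\subseteq W$ and no bound outside $H$ is droppable, then $v(W)=v(H)$, and we say that $H$ is *solved*. For small $\tau$, solving $\emptyset$ halves the gap.

If $i$ is droppable, then $\partial_if$ is bounded above by a negative constant on a ball about $\bar x$ that does not depend on $\tau$. After the drop, $i$ stays free and no iterate is settled until the ball is left. This lowers $f$ by an amount bounded below independently of $\tau$. So for small $\tau$ each drop strictly reduces $v(W)$ at the next settled iterate. Drops thus occur at distinct nonempty sets $W$, which proves the first bound.

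For the second bound, say that a bound *appears* when it belongs to $W$ at a settled iterate. We construct a procedure $P_h(H)$ that keeps $H$ in $W$ and runs until $H$ is solved or $h$ distinct bounds outside $H$ have appeared. Let $c_h$ bound its expected number of drops. We may take $c_1=0$.

Given $P_h$, define a procedure $S(H)$ as follows.

1) Draw $t$ uniformly from $\{1,\dots,h\}$. Run $P_h(H)$ until a $t$th distinct bound $j\notin H$ appears, ordering simultaneous appearances by index. If $H$ is solved first, return.

2) Call $S(H\cup\{j\})$.

3) If $j$ is droppable, drop it and call $S(H)$ at the next settled iterate.

Fix a set $J$ with $|J|\le2h$, and abort the whole recursion if a bound outside $H\cup J$ appears. Call $j\in J\setminus H$ *alive* if $v(H\cup\{j\})\le v(W)$. Among the bounds in $J\setminus H$, only those that are alive can appear. Let $s(a)$ be the worst expected number of drops when at most $a$ bounds are alive, so that $s(0)=0$.

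The call in 2) has at most $a-1$ live bounds. An uninterrupted run of $P_h$ produces its candidates independently of $t$. If the chosen candidate has the $i$th largest value of $v(H\cup\{j\})$ among them, the call in 3) has at most $a-i$ live bounds. Hence

$$s(a)\le c_h+1+s(a-1)+\frac1h\sum_{i<a}s(i).$$

Put $\gamma=1+2/\sqrt h$. Since $1/\gamma+1/(h(\gamma-1))\le1$, induction gives $s(a)\le(c_h+1)a\gamma^a$.

To obtain $P_{2h}(H)$, let $J$ be the set of bounds outside $H$ that have appeared so far. Run $S(H)$, and after each abort restart it from the current iterate with the enlarged $J$. At most $2h$ runs are needed, so

$$c_{2h}+1\le5h^2e^{4\sqrt h}(c_h+1).$$

Doubling $h$ until it exceeds $m$ gives a procedure that solves $\emptyset$ with $e^{O(\sqrt m)}$ expected drops. ∎

The families in Theorem 3 are finite and do not depend on the method. So Theorems 3 and 4 match, exactly in the deterministic case and up to the constant in the exponent in the randomized case.

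Byrd and Shultz combine their ban with a tolerance on the reduced gradient, with a test on the agreement of multiplier estimates, and with a comparison of predicted decreases. Theorem 1 applies to each of these rules, with the directions and linesearch of Section 2. Second order multiplier estimates based on the Hessian do not help, because the Hessian at every iterate is a multiple of the identity. Theorem 3 also applies to rules that ignore the ban, such as those of Rosen and Fletcher, and to rules that release many constraints at once.

The results have limits. Our objectives are not quadratic, and a rule with global knowledge of $f$ is not covered. The construction in Section 2 lets several bounds be hit at once and uses the convention that all of them are added. The objectives in Section 3 are very badly conditioned and depend on $\sigma$ and $\Delta$. In particular, Theorem 3 does not cover unmodified Newton steps, whose angle with the gradient depends on $f$. We have not determined the best dependence on $\kappa$ for the methods of that section.

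In summary, a dropping rule can guarantee that zigzagging ends, but within the classes studied here it cannot guarantee that it ends soon. An explanation of why zigzagging is rare in practice has to use more about the problems than smoothness, strong convexity and independence of the constraints.
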